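\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reff}{R_{\mathrm{e}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Resistance Times Churn: A Sharp Bound for Averaging Algorithms\\
with Slowly Varying Perron Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging algorithms on time-varying networks admit good geometric bounds when their
matrices share a Perron vector, and may be exponentially slow when they do not.
We quantify the transition between these two situations for permanently connected networks.
As long as the Perron vector moves at a speed below the connectivity of the network,
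the slowdown is at most exponential in the product of two numbers: this speed, measured in
total variation, and an electrical resistance. The matrices need not be reversible, and the
Perron vector need not stay close to any fixed vector.

For the EqualNeighbor algorithm on connected bidirectional graphs of diameter at most~$\delta$
that gain $\Lambda$ links per step in an amortized sense, the worst-case slowdown relative to
the static geometric bound is $\exp((1/2+o(1))\,\delta\Lambda)$ as $\Lambda\to0$ and
$\delta\Lambda\to\infty$. Consequently, its worst-case relaxation time with $n$ agents is
polynomial if and only if $\Lambda=O((\log n)/n)$. The same method bounds hitting and cover
times of random walks whose stationary distribution varies slowly.

Finally, we show that a speed limit is necessary: above it, convergence can take time
$\exp(\Omega(n/\log n))$ although the product of resistance and speed is $O(\log^2 n)$.
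\end{abstract}

\section{Introduction}

The simplest way for a group of agents to approach agreement is for each of them to replace
its value, again and again, by the mean of the values it hears. On a fixed connected network
with bidirectional links, this takes polynomial time. If the links may change arbitrarily,
it can take exponential time, even though the network stays connected~\cite{OT11}.
Many networks lie between these extremes, since their links are renewed at a limited pace.
This paper determines how fast that pace may be, and what it costs.

\subsection{Network model and averaging algorithms}

There are $n\geq2$ agents, which proceed in synchronous steps. At step $t$ they communicate
along a strongly connected directed graph $\dG(t)$ with a self-loop at every node.
An \emph{averaging algorithm} updates the vector of their values by $x(t)=A(t)\,x(t-1)$,
where $A(t)$ is stochastic and $A_{ij}(t)>0$ exactly when $i$ hears $j$.
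The basic example is \emph{EqualNeighbor}, in which an agent gives the same weight to all
the values it hears. On a bidirectional graph, its Perron vector is proportional to the degrees.

Charron-Bost~\cite{CB} showed that geometric bounds on spectral gaps remain valid bounds on
convergence rates in time-varying networks, provided that the Perron vector is constant.
For a varying Perron vector $\pi(t)$, she bounded the rate by $\nu$ times the supremum of the
second singular values, where $\nu^2=\sup_{i,t}\pi_i(t+1)/\pi_i(t)$. As she points out, this
estimate is usually trivial. On a long ring, for instance, the insertion of a single chord
pushes it above~$1$.

\subsection{Contribution}

Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}) is a geometric bound for
varying Perron vectors. It uses two parameters of the individual matrices, a resistance $R$
and a connectivity~$\lambda$. If the Perron vector moves by at most $v\leq\lambda/4$ per step
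in total variation, then the convergence rate $\varrho$ satisfies
$$ 1-\varrho\ \geq\ \frac{1}{15R}\,\exp\Big(-\frac{Rv}{2}\Big(1+\frac{2v}{\lambda}\Big)\Big). $$
An amortized bound on the speed suffices, at a cost in the prefactor. The graphs may otherwise
change arbitrarily from one step to the next. For $v=0$ we recover, up to a constant factor, the
normalized-diameter bound of~\cite{CB}. We also obtain bounds on convergence times, and on
hitting and cover times of the associated random walks (Theorem~\ref{thm:hit}).

Our second result is that the exponent is exact. Consider EqualNeighbor on connected
bidirectional graphs of diameter at most $\delta$, in which links are created at an amortized
rate $\Lambda\leq1/4$. The exponent above is then at most $(\delta+1)\Lambda(1+2\Lambda)/2$.
When $\Lambda$ is small and $\delta\Lambda$ is large, we construct networks that attain
$(1-\varepsilon)\,\delta\Lambda/2$ (Theorem~\ref{thm:lower}). This locates the boundary of
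polynomial convergence at one new link every $\Theta(n/\log n)$ steps
(Corollary~\ref{cor:threshold}). The amortized model allows links to be created in batches,
and our construction uses this freedom.

Third, the restriction on $v/\lambda$ cannot be removed. On trees of logarithmic diameter whose
degrees change by only $O(\log n)$ units per step, EqualNeighbor can need time
$\exp(\Omega(n/\log n))$ (Proposition~\ref{prop:tree}). We do not determine the worst case above
the speed limit.

The proof of the upper bound follows all the convex potentials
$\sum_i\pi_i(t)(\theta-x_i(t))_+$ simultaneously. If $\theta$ is close to the smallest value,
then a change of the Perron vector adds very little to this potential, and so very little can be
dissipated at level~$\theta$. Connectivity, on the other hand, forces dissipation across the
whole range of the values. Comparing the two facts produces the divergent integral
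$\int d\theta/\theta$, and shows that the range must shrink.

\paragraph{Related work.}
Polynomial bounds under a constant Perron vector are given in~\cite{NOOT,OT13,CB}; see
also~\cite{CK}. Their counterparts for hitting and cover times, under a common stationary
distribution, are due to Sauerwald and Zanetti~\cite{SZ} and to Shimizu and Shiraga~\cite{SS}.
Exponential lower bounds with varying degrees were found by Olshevsky and
Tsitsiklis~\cite{OT11,OT13} and by Avin, Kouck\'y and Lotker~\cite{AKL}.

Saloff-Coste and Z\'u\~niga~\cite{SCZ} and Nedi\'c and Liu~\cite{NL} do allow varying Perron
vectors. Their bounds require control of probability vectors propagated by the whole product
of matrices, whereas our hypotheses are read off the individual matrices. Monotone variations
are treated by Dembo, Huang and Zheng~\cite{DHZ} on graphs with regular geometry, and by
Charron-Bost and Lambein-Monette~\cite{CBLM} for agents that remember their largest degree.
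The spectral recursion of~\cite{CB} can also be applied step by step, paying a constant factor
for each link change. This tolerates about one change per relaxation time, that is, one every
$\Theta(n^3)$ steps in the worst case.

Several ingredients of our proofs are classical. Logarithmic potentials underlie Moser's proof
of the Harnack inequality~\cite{Mos}. Following all levels at once is in the spirit of Lov\'asz
and Simonovits~\cite{LS}. Lemma~\ref{lem:line} is a one-dimensional estimate of the type used for
self-concordant functions~\cite{NN}. Our lower bounds use agents moving on a fixed graph, as in
the two-star example of~\cite{OT11}, together with the principle of the counter-current heat
exchanger.

\section{Preliminaries on stochastic matrices}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$ and $\N(x)=\max_ix_i-\min_ix_i$.
Inequalities between vectors are entrywise, and $\one$ is the all-ones vector.

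In this section and the next, $A$ is an irreducible stochastic matrix with a positive diagonal,
and $G_A$ is the directed graph of its positive entries. A \emph{mass vector} of $A$ is any
positive multiple $m$ of its Perron vector, so that $\sum_im_iA_{ij}=m_j$. We set
$$ |m|=\sum_im_i,\qquad c_{ij}=m_iA_{ij},\qquad \alpha=\min\{c_{ij}:c_{ij}>0\}. $$
The matrix is \emph{reversible} if $c_{ij}=c_{ji}$. In that case, $\Reff$ denotes the largest
effective resistance between two nodes for the conductances $c_{ij}$. We refer
to~\cite[Chapter~2]{LP} for the basic facts on electrical networks.

The \emph{$k$-diameter} $\delta_k$ of a directed graph is the least integer $\ell$ such that
each node is joined to each other node by $k$ edge-disjoint paths of length at most $\ell$.
Thus $\delta_1$ is the diameter. The \emph{normalized diameter} of~\cite{CB} is
$\delta_*=\min_k\delta_k/k$.

\subsection{Resistance and connectivity}

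One averaging step is represented by an undirected network with two layers. It has an input node
$j^-$ and an output node $j^+$ for each $j\in[n]$, and an edge $e=\{i^+,j^-\}$ of conductance
$c_e=c_{ij}$ whenever $A_{ij}>0$. We say that $(A,m)$ is \emph{$(R,\lambda)$-connected} if, for
all $i\neq j$, this network carries a unit flow $f$ from $i^-$ to $j^-$ such that
\begin{equation}\label{eq:flow}
\sum_e\frac{f_e^2}{c_e}\leq R\qquad\mbox{and}\qquad |f_e|\leq\frac{c_e}{\lambda}\quad\mbox{for every edge }e .
\end{equation}

\begin{lem}\label{lem:geometry}
The pair $(A,m)$ is $(R,\lambda)$-connected in each of the following cases:
\begin{enumerate}
\item $R=2\delta_1/\alpha$ and $\lambda=\alpha$;
\item $G_A$ is bidirectional, $\delta_k$ is finite, $R=2\delta_k/(k\alpha)$ and $\lambda=k\alpha$;
\item $A$ is reversible, $R=(\Reff+1/\alpha)/2$ and $\lambda=2\alpha$.
\end{enumerate}
Moreover, an $(R,\lambda)$-connected pair is also $(R,1/R)$-connected, and satisfies $R\,|m|\geq1$.
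\end{lem}

\begin{proof}
1. Take a geodesic from $i$ to $j$ in $G_A$, and replace each of its edges $(u,u')$ by the path
$u^-,u^+,u'^-$.

2. Take $k$ edge-disjoint simple paths of length at most $\delta_k$ from $i$ to $j$. In each path
of odd length, insert the self-loop at its second node. These second nodes are distinct, so the
resulting walks are still edge-disjoint. Lift each walk from $i^-$ to $j^-$ by alternating between
the layers, and send $1/k$ along it. An edge of the network is traversed at most once in each
direction. Hence $|f_e|\leq1/k$, and $f$ is supported on at most $k(\delta_k+1)\leq2k\delta_k$ edges.

3. Let $F$ be the unit electrical flow from $i$ to $j$ for the conductances $c_{uu'}$. Its energy
is at most $\Reff$, and $|F|\leq1$. For each pair $\{u,u'\}$ of distinct neighbors, send
$F(u,u')/2$ from $u^-$ to $u'^+$ and from $u^+$ to $u'^-$. Then send $1/2$ from $i^-$ to $i^+$ and
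from $j^+$ to $j^-$. This is a unit flow with $|f_e|\leq1/2$ and energy at most $\Reff/2+1/(2\alpha)$.

For the last assertion, take the unit electrical flow from $i^-$ to $j^-$ in the two-layer network.
By Thomson's principle, its energy is at most $R$. By the maximum principle, so is each voltage
drop $|f_e|/c_e$. Finally, the conductances at $i^-$ add up to $m_i$, so the Cauchy--Schwarz
inequality gives $1\leq R\,m_i$.
\end{proof}

\subsection{Dissipation at a given level}

For $x\in\IR^n$, $y=Ax$ and $\theta\in\IR$, the \emph{dissipation at level $\theta$} is
\begin{equation}\label{eq:D}
D_A(x,\theta)=\sum_im_i\big[(\theta-x_i)_+-(\theta-y_i)_+\big]
             =\sum_im_i\big[(x_i-\theta)_+-(y_i-\theta)_+\big].
\end{equation}
The two expressions agree because $\sum_im_ix_i=\sum_im_iy_i$.

\begin{lem}\label{lem:D}
If $\theta$ is not an entry of $y$, then $D_A(x,\theta)$ is the sum of $c_{ij}\,|x_j-\theta|$ over the
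pairs $(i,j)$ such that $\theta$ lies between $y_i$ and $x_j$.
\end{lem}

\begin{proof}
Let $\phi(u)=(\theta-u)_+$. We have $\sum_ic_{ij}=m_j$, $\sum_jc_{ij}=m_i$ and
$\sum_jc_{ij}(x_j-y_i)=0$. Therefore
$$ D_A(x,\theta)=\sum_{i,j}c_{ij}\big[\phi(x_j)-\phi(y_i)-\phi'(y_i)(x_j-y_i)\big]. $$
The bracket equals $(\theta-x_j)_+$ if $y_i>\theta$, and $(x_j-\theta)_+$ if $y_i<\theta$.
\end{proof}

\section{A geometric bound on dissipation}

Throughout this section, $r$ is a positive $w$-Lipschitz function on an interval $[a,b]$, with
$w>0$. For $u\in\IR$, let $\bar u$ be the point of $[a,b]$ nearest to $u$, and set
$$ h(u)=\int_a^{\bar u}\frac{d\theta}{r(\theta)} . $$
We first estimate the contribution of a single edge.

\begin{lem}\label{lem:line}
Let $u,u'\in\IR$, and let $J$ be the set of points of $[a,b]$ that lie between $u$ and $u'$.
For every $p\in[0,1]$,
$$ \int_J\frac{|u'-\theta|}{r(\theta)^2}\,d\theta\ \geq\ \frac pw\,|h(u')-h(u)|-\frac{p^2(1+p)}{2w^2}. $$
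\end{lem}

\begin{proof}
Replacing $u,u'$ by $\bar u,\bar u'$ does not increase the left-hand side and does not change the
right-hand side. By symmetry, we may thus assume $a\leq u\leq u'\leq b$. Let $\Delta=h(u')-h(u)$.
Almost everywhere, $|(\ln r)'|\leq w/r=wh'$. Hence $r(\theta')/r(\theta)\geq e^{-w(h(\theta')-h(\theta))}$
whenever $\theta\leq\theta'$, and
$$ \int_u^{u'}\frac{u'-\theta}{r(\theta)^2}\,d\theta
 =\iint\limits_{u\leq\theta\leq\theta'\leq u'}\frac{r(\theta')}{r(\theta)}\,dh(\theta)\,dh(\theta')
 \ \geq\iint\limits_{0\leq z\leq z'\leq\Delta}e^{-w(z'-z)}\,dz\,dz'
 =\frac{\omega(w\Delta)}{w^2}, $$
where $\omega(z)=z-1+e^{-z}$. For $p<1$, the maximum of $pz-\omega(z)$ is
$$ p+(1-p)\ln(1-p)=\sum_{k\geq2}\frac{p^k}{k(k-1)}\leq\frac{p^2}{2}+\frac{p^3}{2}. $$
This proves the lemma for $p<1$, and the case $p=1$ follows by continuity.
\end{proof}

The next inequality takes the place of a lower bound on the spectral gap.

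\begin{prop}\label{prop:key}
Suppose that $(A,m)$ is $(R,\lambda)$-connected and that $w\leq\lambda/2$.
If $\min_ix_i\leq a<b\leq\max_ix_i$, then
$$ \int_a^b\frac{D_A(x,\theta)}{r(\theta)^2}\,d\theta\ \geq\
   2\int_a^b\frac{d\theta}{r(\theta)}-2R\Big(1+\frac{2w}{\lambda}\Big). $$
\end{prop}

\begin{proof}
Let $y=Ax$. Give the potential $h(x_j)$ to the node $j^-$ and the potential $h(y_i)$ to the node
$i^+$, and let $\Delta_e$ be the absolute difference of potential along the edge $e$. Some input
node has potential $0$, and another has potential $h(b)$. Let $f$ be a unit flow between them that
satisfies~\eqref{eq:flow}. Summation by parts gives $\sum_e|f_e|\,\Delta_e\geq h(b)$.

Let $p_e=2w|f_e|/c_e$, so that $p_e\leq2w/\lambda\leq1$. Expand $D_A$ by Lemma~\ref{lem:D}, and apply
Lemma~\ref{lem:line} to each edge $e=\{i^+,j^-\}$ with $u=y_i$, $u'=x_j$ and $p=p_e$. We get
$$ \int_a^b\frac{D_A(x,\theta)}{r(\theta)^2}\,d\theta\ \geq\
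   \sum_e\Big(2|f_e|\,\Delta_e-2(1+p_e)\frac{f_e^2}{c_e}\Big)
   \ \geq\ 2h(b)-2R\Big(1+\frac{2w}{\lambda}\Big). \qedhere $$
\end{proof}

\begin{cor}\label{cor:key}
For each $t\in[T]$, let $(A(t),m(t))$ be an $(R,\lambda)$-connected pair, and let $z(t)$ be a vector
with $\min_iz_i(t)\leq a<b\leq\max_iz_i(t)$. If $w\leq\lambda/2$ and
$\sum_{t}D_{A(t)}(z(t),\theta)\leq T\,r(\theta)$ on $[a,b]$, then
$$ \int_a^b\frac{d\theta}{r(\theta)}\leq2R\Big(1+\frac{2w}{\lambda}\Big). $$
\end{cor}

\begin{proof}
Average the inequality of Proposition~\ref{prop:key} over $t$. The resulting left-hand side is at
most $\int_a^bd\theta/r(\theta)$.
\end{proof}

\section{Averaging algorithms and convergence rates}

\subsection{Measuring the variation of the Perron vector}

Consider an execution $x(t)=A(t)\,x(t-1)$. The smallest value never decreases and the largest never
increases. The \emph{convergence rate} is $\varrho=\limsup_{t}\N(x(t))^{1/t}$, and we call
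$1/(1-\varrho)$ the \emph{relaxation time}. The \emph{convergence time} $T(\varepsilon)$ is the least
$t$ such that $\N(x(t))\leq\varepsilon\,\N(x(0))$.

Choose a mass vector $m(t)$ for each matrix $A(t)$. The mass \emph{supplied} during the steps
$t_0,\dots,t_1$ is the initial mass plus all subsequent increases:
$$ W[t_0,t_1]=|m(t_0)|+\sum_{t_0<t\leq t_1}\ \sum_i\big(m_i(t)-m_i(t-1)\big)_+ . $$
We use the following assumptions.
\begin{description}
\item[]A1: Every pair $(A(t),m(t))$ is $(R,\lambda)$-connected.
\item[]A2: For all $t_0\leq t_1$, we have $W[t_0,t_1]\leq M+v\,(t_1-t_0)$.
\end{description}
If $m(t)$ is the Perron vector $\pi(t)$ itself, then $W[t_0,t_1]-1$ is the length of its trajectory in
total variation. Other normalizations, such as the vector of degrees, are often more convenient.

\subsection{Contraction with a varying Perron vector}

\begin{thm}\label{thm:main}
Assume A1, let $T\geq1$, and let $w=W[1,T]/T$. If $w\leq\lambda/2$, then
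$$ \N(x(T))\leq\Big(1-\frac12\exp\Big(-\frac{Rw}{2}\Big(1+\frac{2w}{\lambda}\Big)\Big)\Big)\,\N(x(0)). $$
\end{thm}

\begin{proof}
We may assume that $\min_ix_i(0)=0$ and $\max_ix_i(0)=1$. Put $m(0)=0$. Let $\mu$ be the measure on
$[0,1]$ that places the weight $(m_i(t)-m_i(t-1))_+$ at the point $x_i(t-1)$, for all $i\in[n]$ and
$t\in[T]$. It records the values at which mass is supplied. Its total weight is $wT$, and it has
atoms at $0$ and at~$1$.

Let $F_t(\theta)=\sum_im_i(t)(\theta-x_i(t))_+$. The first expression in~\eqref{eq:D} gives
$$ D_{A(t)}(x(t-1),\theta)=F_{t-1}(\theta)-F_t(\theta)
   +\sum_i\big(m_i(t)-m_i(t-1)\big)\big(\theta-x_i(t-1)\big)_+ . $$
Since $F_0=0$ and $F_T\geq0$, the sum over $t\in[T]$ is at most $\int(\theta-u)_+\,d\mu(u)$.
The same computation applies to the second expression in~\eqref{eq:D}. Therefore
$$ \sum_{t\in[T]}D_{A(t)}(x(t-1),\theta)\leq T\,r(\theta),\quad\mbox{where}\quad
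   r(\theta)=\frac1T\min\Big(\int(\theta-u)_+\,d\mu(u),\ \int(u-\theta)_+\,d\mu(u)\Big). $$
The function $r$ is $w$-Lipschitz, and it is positive on $(0,1)$. Set $w_0=\mu([0,\frac12])/T$ and
$w_1=\mu((\frac12,1])/T$. These two numbers are positive with sum $w$, and
$$ r(\theta)\leq w_0\,\theta\quad\mbox{for }0\leq\theta\leq\tfrac12,\qquad
   r(\theta)\leq w_1(1-\theta)\quad\mbox{for }\tfrac12\leq\theta\leq1 . $$

If $\N(x(T))\leq1/2$, there is nothing to prove. Otherwise, take any $\eta$ with
$1-\N(x(T))<\eta<1/2$. The vector $x(T)$ has an entry below $\eta$ and an entry above $1-\eta$, and so
does every earlier vector. Corollary~\ref{cor:key} applies on $[\eta,1-\eta]$ and yields
$$ 2R\Big(1+\frac{2w}{\lambda}\Big)\ \geq\ \int_\eta^{1-\eta}\frac{d\theta}{r(\theta)}
   \ \geq\ \Big(\frac1{w_0}+\frac1{w_1}\Big)\ln\frac1{2\eta}\ \geq\ \frac4w\,\ln\frac1{2\eta}. $$
The theorem follows by letting $\eta$ decrease to $1-\N(x(T))$.
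\end{proof}

\begin{cor}\label{cor:rate}
Assume A1 and A2 with $v\leq\lambda/4$, and let $\Theta=\frac{Rv}{2}\big(1+\frac{2v}{\lambda}\big)$.
Then the agents achieve asymptotic consensus and, for every $\varepsilon\in(0,1)$,
$$ \varrho\leq1-\frac{e^{-\Theta}}{15\,MR}\qquad\mbox{and}\qquad
   T(\varepsilon)\leq5MR\,\big\lceil3e^{\Theta}\ln(1/\varepsilon)\big\rceil . $$
\end{cor}

\begin{proof}
By Lemma~\ref{lem:geometry}, we have $MR\geq1$, and we may replace $\lambda$ by $\max(\lambda,1/R)$,
which does not increase $\Theta$. Cut time into windows of $T=\lceil4MR\rceil\leq5MR$ steps. In each
window, $w\leq v+1/(4R)\leq\lambda/2$, and
\begin{equation}\label{eq:window}
\frac{Rw}{2}\Big(1+\frac{2w}{\lambda}\Big)
\leq\Big(\frac{Rv}{2}+\frac18\Big)\Big(1+\frac{2v}{\lambda}+\frac1{2R\lambda}\Big)
\leq\Theta+\frac{v}{4\lambda}+\frac14\leq\Theta+\frac5{16}.
\end{equation}
Since $e^{-5/16}/2\geq1/3$, each window multiplies $\N$ by at most $1-e^{-\Theta}/3$. Both bounds follow.
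\end{proof}

When $Rv$ is below a small constant, a bound of this order can also be derived from the variance
alone: each step dissipates $\Omega(\N^2/R)$, and each unit of supplied mass adds $O(\N^2)$. Once
$Rv$ is large, the supply can outweigh the dissipation, and that argument gives nothing.

To compare with~\cite{CB}, take $m(t)=\pi(t)$. We have
$\sum_i(\pi_i(t+1)-\pi_i(t))_+\leq1-\nu^{-2}\leq2\ln\nu$, so A2 holds with $M=1$ and $v=2\ln\nu$.
Hence, whenever $\ln\nu\leq\lambda/8$,
$$ \varrho\leq1-\frac{\nu^{-3R/2}}{15R}. $$

\subsection{Hitting times}

Let $(X_t)$ be the random walk that uses the transition matrix $A(t)$ at step $t$.

\begin{thm}\label{thm:hit}
Assume A1, and suppose that $w=W[1,T]/T\leq\lambda/2$. For every starting node and every fixed
sequence of nodes $j_1,\dots,j_T$,
$$ \Pr\big[X_t=j_t\mbox{ for some }t\in[T]\big]\ \geq\ \exp\Big(-2Rw\Big(1+\frac{2w}{\lambda}\Big)\Big). $$
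Under the assumptions of Corollary~\ref{cor:rate}, every expected hitting time is at most
$18MR\,e^{4\Theta}$, and the expected cover time is $O(MR\,e^{4\Theta}\log n)$.
\end{thm}

\begin{proof}
Let $y_i(t)$ be the probability that the walk, started from $i$ at time $t$, meets the target at one
of the times $t+1,\dots,T$. Let $z(t)$ be the vector $y(t)$ with its entry $j_t$ raised to $1$. Then
$y(T)=0$ and $y(t-1)=A(t)\,z(t)$. It follows that $\min_iz_i(t)\leq\min_iy_i(0)$ and $\max_iz_i(t)=1$
for every $t\in[T]$. Since $z(t)\geq y(t)\geq0$, we have for $\theta\geq0$
\begin{align*}
\sum_{t\in[T]}D_{A(t)}(z(t),\theta)
&\leq\sum_{t\in[T]}\sum_im_i(t)\big[(\theta-y_i(t))_+-(\theta-y_i(t-1))_+\big]\\
&\leq\theta\,\Big(|m(T)|+\sum_{1\leq t<T}\sum_i\big(m_i(t)-m_i(t+1)\big)_+\Big).
\end{align*}
The final mass plus all decreases equals the initial mass plus all increases, so the last expression
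is $\theta\,wT$. For any $\eta$ with $\min_iy_i(0)<\eta<1$, Corollary~\ref{cor:key} with
$r(\theta)=w\theta$ on $[\eta,1]$ gives $\ln(1/\eta)\leq2Rw(1+2w/\lambda)$. This proves the first
assertion.

By~\eqref{eq:window}, the walk visits a given node in each window of $\lceil4MR\rceil$ steps with
probability at least $e^{-4\Theta-5/4}$, whatever its past. This bounds the hitting times, as
$5e^{5/4}\leq18$. A union bound over the nodes then bounds the cover time.
\end{proof}

\section{EqualNeighbor and MaxWeight algorithms}

In the rest of the paper, the graphs $\dG(t)$ are bidirectional and connected. A \emph{link} is an
unordered pair of distinct adjacent agents, and the degree $d_i(t)$ includes the self-loop. The
parameters $\Reff$ (with unit conductances), $\delta_k$ and $\delta_*$ of $\dG$ are the suprema of those
of the graphs $\dG(t)$. In particular, $\Reff\leq\delta_1\leq n-1$.

\paragraph{EqualNeighbor algorithm with limited churn.}
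A link is \emph{created} at step $t$ if it belongs to $\dG(t)$ but not to $\dG(t-1)$. We say that $\dG$
has \emph{churn $(K,\Lambda)$} if, for all $t_0\leq t_1$, the number of links of $\dG(t_0)$ plus the
number of creations at the steps $t_0+1,\dots,t_1$ is at most $K+\Lambda(t_1-t_0)$. Deletions are not
charged. For example, if no graph has more than $K-1$ links and single links are created at least
$1/\Lambda$ steps apart, then $\dG$ has churn $(K,\Lambda)$.

\begin{cor}\label{cor:EN}
Let $\dG$ be permanently bidirectional and connected, with churn $(K,\Lambda)$. If $\Lambda\leq1/4$, then
every execution of EqualNeighbor satisfies
$$ 1-\varrho\ \geq\ \frac{1}{30K(\Reff+1)}\,\exp\Big(-\frac{(\Reff+1)\,\Lambda\,(1+2\Lambda)}{2}\Big). $$
If $\delta_k$ is finite and $\Lambda\leq k/8$, then
$$ 1-\varrho\ \geq\ \frac{k}{120K\delta_k}\,\exp\Big(-\frac{3\Lambda\delta_k}{k}\Big). $$
In both cases, $T(\varepsilon)$ is $O(\ln(2/\varepsilon))$ times the inverse of the right-hand side.
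\end{cor}

\begin{proof}
The degrees form a mass vector for which every positive $c_{ij}$ equals $1$. A new link supplies at
most two units of mass, and $n\leq2K$ by connectivity. Hence A2 holds with $M=4K$ and $v=2\Lambda$.
Apply Corollary~\ref{cor:rate} with cases 3 and 2 of Lemma~\ref{lem:geometry}.
\end{proof}

Thus a bound of the static order $K(\Reff+1)$ survives one new link every $4(\Reff+1)$ steps. If
$\Reff=O(\log n)$ and $K$ is polynomial, then the convergence time stays polynomial even with one new
link every four steps. This covers graphs of logarithmic diameter, and graphs that contain a spanning
square grid, since the resistances in such a grid are $O(\log n)$~\cite{CRRST}.

For the simple random walk on $\dG$ and $\Lambda\leq1/4$, Theorem~\ref{thm:hit} bounds the expected
hitting times by $36K(\Reff+1)\exp\big(2(\Reff+1)\Lambda(1+2\Lambda)\big)$. This is a dynamic version of
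the classical bound by the number of links times the resistance~\cite{CRRST}.

\paragraph{MaxWeight algorithm with arbitrary churn.}
In this algorithm~\cite{CBLM}, agent $i$ remembers its largest degree so far, $q_i(t)$. It gives the
weight $1/q_i(t)$ to each of its other neighbors, and keeps the remaining weight for itself. The vector
$q(t)$ is a nondecreasing mass vector with $\alpha=1$. So A2 holds with $v=0$ and
$M=Q=\sum_i\sup_td_i(t)$, and A1 holds with $R=2\delta_*$ and $\lambda=1$. For $\varepsilon\leq1/2$, we
obtain
$$ T(\varepsilon)=O\big(Q\,\delta_*\ln(1/\varepsilon)\big)=O\big(n^3\ln(1/\varepsilon)\big). $$
This matches the order of the normalized-diameter bound given in~\cite{CB} for the FixedWeight
algorithm, in which the agents know their largest degrees in advance.

\section{Lower bounds for specific communication graphs}

Both of our examples consist of agents moving on a fixed graph. Let $\Gamma$ be a connected bidirectional
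graph with self-loops and a distinguished node $o$, let $S$ be a permutation of its nodes that fixes $o$,
and let $\tau\geq1$. Glue two copies of $\Gamma$ at $o$, and put one agent on each node. After every
$\tau$ steps, move the agents according to $S$ in both copies. We denote the resulting dynamic graph by
$\dG(\Gamma,S,\tau)$.

We index values by positions in $\Gamma$, and also write $S$ for the matrix that carries the values along
with the agents. Let $P$ be the EqualNeighbor matrix of $\Gamma$, with its row $o$ replaced by that of the
identity matrix.

\begin{lem}\label{lem:barrier}
Suppose that a vector $g\geq0$ satisfies $g_o=1$, $\min_ug_u<1$ and
$SP^\tau g\leq(1-\eta)\,g+\eta\one$, where $0<\eta<1$. Then some execution of EqualNeighbor on
$\dG(\Gamma,S,\tau)$ has $\varrho\geq(1-\eta)^{1/\tau}$. This remains true if motionless agents are attached
to $o$ as leaves.
\end{lem}

\begin{proof}
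Start with the value $0$ at $o$ and at the additional leaves, $1$ on the rest of the first copy, and $-1$ on
the rest of the second. By symmetry, the value at $o$ remains $0$. So each period multiplies the vector of
values on the first copy by the stochastic matrix $SP^\tau$. This vector is initially at least $f=\one-g$,
and $SP^\tau f\geq(1-\eta)f$. Hence $\N(x(j\tau))\geq(1-\eta)^j\max_uf_u$ for every $j$, with $\max_uf_u>0$.
\end{proof}

\paragraph{Conveyor.}
Our first example is a chain of cliques that advances toward $o$. On arrival, a clique is dismantled, and
its agents travel back as leaves. Leaves have little mass, so they adopt the values of the cliques they
visit while hardly affecting them. At the far end they are assembled into a new clique.

\begin{thm}\label{thm:lower}
For every $\varepsilon\in(0,1)$, there is a constant $C\geq1$ with the following property. If
$0<\Lambda\leq1/C$ and $\delta\Lambda\geq C$, then there is a permanently bidirectional and connected dynamic
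graph with $n\leq C(\delta+\delta^2\Lambda^2)$ agents, diameter at most $\delta$, and churn $(K,\Lambda)$ for
some $K\leq n^2$, on which an execution of EqualNeighbor satisfies
$$ 1-\varrho\ \leq\ \frac1{K\delta}\,\exp\Big(-(1-\varepsilon)\,\frac{\delta\Lambda}{2}\Big). $$
\end{thm}

\begin{proof}
Let $\beta=\varepsilon/50$, and define
$$ \ell=\Big\lceil\frac{\beta(1+8\beta)}{\Lambda}\Big\rceil,\quad
   s=\Big\lfloor\frac{\delta-4}{2\ell}\Big\rfloor,\quad
   q=\Big\lceil\frac{10\,(s+\sqrt{s\ell})}{\beta^2}\Big\rceil,\quad
   \tau=\Big\lfloor\frac{(1-5\beta)\,q^2\ell}{\beta}\Big\rfloor,\quad
   \theta_k=e^{-\beta k}. $$
For $C\geq\beta^{-2}$ we have $\ell\leq\beta(1+9\beta)/\Lambda$, and so
\begin{equation}\label{eq:s}
\frac{\delta\Lambda}{2(1+9\beta)}-1\ \leq\ \beta s\ \leq\ \frac{\delta\Lambda}{2}.
\end{equation}
We take $C$ large enough to ensure that $s\geq2$ and $6\theta_s\leq\beta^2$.

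\emph{The graph.}
The graph $\Gamma$ contains a path $o=u_0,u_1,\dots,u_{s\ell}$. For each $k\in[s]$, add a set $C_k$ of $q$ nodes
that forms a clique together with $u_{k\ell}$, and a set $L_k$ of $q+\ell$ leaves distributed as evenly as
possible among the nodes of $C_k$. The \emph{block} $B_k$ consists of $u_{(k-1)\ell+1},\dots,u_{k\ell}$ and
$C_k$. The permutation $S$ moves the agents along the cycle
$$ B_s\to\cdots\to B_2\to B_1\to L_1\to L_2\to\cdots\to L_s\to B_s , $$
using the natural isomorphism from $B_{k+1}$ to $B_k$, and arbitrary bijections elsewhere. The glued graph
has diameter $2s\ell+4\leq\delta$. It has $n=1+4s(q+\ell)$ nodes, which is at most
$C(\delta+\delta^2\Lambda^2)$ for $C$ large.

\emph{Churn.}
In each copy, a move can create only the link at $o$, the links of the leaves, and the links incident to
$B_s$. The number of creations per move is therefore at most
$$ 2\Big(1+s(q+\ell)+\ell+\frac{q(q+1)}{2}\Big)\leq q^2+5s(q+\ell)\leq(1+\beta)\,q^2 . $$
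Since $\tau\geq(1-6\beta)q^2\ell/\beta$, this is at most $\tau\beta(1+8\beta)/\ell\leq\Lambda\tau$. The dynamic
graph thus has churn $(K,\Lambda)$, where $K$ is twice the number of links of the glued graph. We have
$K\leq n^2$, $K\leq4sq^2$ and $\delta\leq8s\ell$, whence
\begin{equation}\label{eq:K}
K\delta\leq32\,s^2q^2\ell\leq s^2\tau .
\end{equation}

\emph{Evolution between two moves.}
Set $\xi_k=(e^\beta+e^{-\beta}-2)/(q\ell)$ for $k<s$, and $\xi_s=(e^\beta-1)/(q\ell)$. Let $\phi$ be the vector
that equals $\theta_k$ at $u_{k\ell}$ for $0\leq k\leq s$, is affine along the path between these nodes, and
equals $(1-\xi_k)\theta_k$ on $C_k\cup L_k$. The numbers $\xi_k$ are chosen so that $P\phi=\phi$ at each
$u_{k\ell}$. This equality also holds at the other nodes of the path and at the leaves. On $C_k$, we have
$P\phi-\phi\leq\xi_k\theta_k/q$. Therefore
$$ P\phi\leq(1+\sigma)\phi+\gamma\one,\qquad\mbox{where}\quad
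   \sigma=\frac{\beta^2(1+\beta)}{q^2\ell}\quad\mbox{and}\quad\gamma=\frac{2\beta\theta_s}{q^2\ell}. $$
Here $\sigma$ accounts for $k<s$, and $\gamma$ for $k=s$. Note that $\sigma\tau\leq\beta-4\beta^2$ and
$\gamma\tau\leq2\theta_s$.

Let $\psi$ be the vector that equals $\phi$ on the leaves and $0$ elsewhere. A node of $C_k$ has degree at least
$q$ and carries at most $2+\ell/q\leq\beta^2q/2$ leaves. Hence
$$ P\psi\leq\tfrac12\psi+\tfrac12\beta^2\phi . $$
Let $g=\phi+\psi$. By induction, for $t\leq\tau$,
$$ P^tg\leq a_t\,\phi+2^{-t}\psi+2t\gamma\one,\qquad\mbox{where}\quad
   a_t=(1+\sigma)^t\big(1+\beta^2(1-2^{-t})\big)\leq2 . $$
Since $\psi\leq\phi$ and $2^{-\tau}\leq\beta^2$, it follows that
\begin{equation}\label{eq:period}
P^\tau g\leq e^{\beta-4\beta^2}(1+2\beta^2)\,\phi+4\theta_s\one\leq e^{-2\beta^2}e^{\beta}\phi+4\theta_s\one .
\end{equation}

\emph{Effect of a move.}
Consider an agent that moves from $u$ to $u'$.
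\begin{enumerate}
\item If $u'\in B_k$ with $k<s$, then $e^\beta\phi_u\leq\phi_{u'}=g_{u'}$, because $\xi_{k+1}\geq\xi_k$.
\item If $u'\in L_k$, then $\phi_u\leq\theta_{k-1}$, and so
      $e^\beta\phi_u\leq e^{2\beta}\theta_k\leq2(1-\xi_k)\theta_k=g_{u'}$.
\item If $u'\in B_s$, then $u\in L_s$ and $e^\beta\phi_u\leq2\theta_s$.
\end{enumerate}
Let $\eta=6\theta_s$. Since $\eta\leq\beta^2\leq1-e^{-2\beta^2}$, these three cases and~\eqref{eq:period} give
$SP^\tau g\leq(1-\eta)g+\eta\one$ at every node other than $o$. At $o$, both sides equal $1$.
By Lemma~\ref{lem:barrier} and~\eqref{eq:K},
$$ 1-\varrho\ \leq\ \frac{2\eta}{\tau}\ \leq\ \frac{12\,s^2e^{-\beta s}}{K\delta}. $$
In view of~\eqref{eq:s}, this implies the theorem for $C$ large enough.
\end{proof}

Corollary~\ref{cor:EN} and Theorem~\ref{thm:lower} together determine the worst case. Over all connected
bidirectional dynamic graphs of diameter at most $\delta$ and churn $(K,\Lambda)$, with $n$ and $K$ arbitrary,
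the supremum of the ratio of the relaxation time to $K\delta$ is
$$ \exp\big((1/2+o(1))\,\delta\Lambda\big)\qquad\mbox{as }\Lambda\to0\mbox{ and }\delta\Lambda\to\infty . $$
In terms of the number of agents alone, we obtain the following threshold.

\begin{cor}\label{cor:threshold}
Let $(\Lambda_n)$ be a sequence of positive numbers. Consider the worst-case relaxation time of EqualNeighbor
over the permanently bidirectional and connected dynamic graphs with $n$ agents and churn $(n^2,\Lambda_n)$.
It is $n^{O(1)}$ as $n\to\infty$ if and only if $\Lambda_n=O((\log n)/n)$.
\end{cor}

\begin{proof}
Sufficiency follows from Corollary~\ref{cor:EN}, since $\Reff+1\leq n$. Conversely, suppose that
$n\Lambda_n/\log n$ tends to infinity along a subsequence. For large $n$ in this subsequence, apply
Theorem~\ref{thm:lower} with $\varepsilon=1/2$, $\delta=n/(2C)$ and $\Lambda=\min(\Lambda_n,n^{-1/2})$. The
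conveyor has at most $n$ agents, and we attach the remaining agents to $o$ as leaves. Twice the number of
links is still at most $n^2$, so the churn is $(n^2,\Lambda_n)$. By the last assertion of
Lemma~\ref{lem:barrier}, the relaxation time is at least $\exp(n\Lambda/(8C))$, which is superpolynomial.
\end{proof}

\paragraph{Binary tree.}
In the conveyor, the path conducts a small amount of information at every step. If mass is supplied faster,
the agents on a path can be replaced before they pass on what they have heard. The resistance then ceases to
control the convergence rate.

\begin{prop}\label{prop:tree}
For infinitely many $n$, there is a dynamic graph with $n$ agents, consisting of trees, for which the
EqualNeighbor matrices and the degree vectors satisfy A1 and A2 with $R=O(\log n)$, $\lambda=2$, $M=3n$ and
$v=O(\log n)$, while $1-\varrho\leq\exp(-\Omega(n/\log n))$ in some execution.
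\end{prop}

\begin{proof}
Let $p\geq2$ and $s=20\cdot2^{p-1}$. Attach to $o$ the root of a complete binary tree with $p$ levels, whose
nodes we call \emph{inner nodes}. Add $p$ leaves of \emph{rank} $k$ for each $k\in[s]$. The $j$-th inner node of
the bottom level, counted from the left, carries the leaves of ranks $20(j-1)+1,\dots,20j$. The ranks of the
leaves below an inner node $u$ form an interval $a(u)+1,\dots,b(u)$.

We take $\tau=1$ and define $S$ as follows. Leaves of rank $k<s$ move to rank $k+1$. Agents on inner nodes move
one position to the left within their level. The $p$ agents that were leftmost in their levels become the
leaves of rank $1$, and the $p$ leaves of rank $s$ fill the rightmost positions of the levels. Only these last
agents gain degree, by at most $22p$ in total in each copy. The glued graph is a tree of diameter $2p+2$ with
$n=\Theta(p\,2^p)$ nodes. With Lemma~\ref{lem:geometry}, this gives the stated parameters.

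Let $\theta=3/4$. Define $g_o=1$, $g_u=2\theta^k$ at a leaf of rank $k$, and $g_u=\theta^{b(u)}/2$ at an inner
node. Consider an agent that moves from $u$ to $u'$.
\begin{enumerate}
\item If $u$ is a leaf of rank $k$, then $(Pg)_u\leq\frac54\theta^k$. This is $\frac56g_{u'}$ if $k<s$, and is
      at most $2\theta^s$ if $k=s$.
\item If $u$ is an inner node that is not leftmost, then $g_{u'}=\theta^{a(u)}/2$. Above the bottom level, the
      entries of $g$ at $u$ and at its neighbors are at most $\theta^{20}g_{u'}$. On the bottom level,
      $(Pg)_u\leq\frac{6p+1}{20p+2}\,\theta^{a(u)}$. In both cases, $(Pg)_u\leq\frac56g_{u'}$.
\item If $u$ is a leftmost inner node, then the same estimates and $g_o=1$ give $(Pg)_u\leq1\leq\frac56g_{u'}$.
\end{enumerate}
Hence Lemma~\ref{lem:barrier} applies with $\eta=2\theta^s\leq1/6$. It gives $1-\varrho\leq2(3/4)^s$, and
$s=\Theta(n/\log n)$.
\end{proof}

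Without the condition $v\leq\lambda/4$, Corollary~\ref{cor:rate} would bound the relaxation time of this example
by $\exp(O(\log^3n))$. That condition therefore cannot be relaxed to $v=O(\lambda\log n)$.

\end{document}
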